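# The Price of Restricting Agency: A Sharp Evidence Threshold for Decision Support Systems Based on Prediction Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision support system based on prediction sets forces a human expert to choose from a subset of the labels. If the expert is counterfactually monotone, the harm the system causes can be controlled before deployment, at some cost in accuracy. We ask how much such systems lose against all other protocols for combining an expert with a classifier. We consider experts who perceive the label through independent noisy cues, conditionally independent of the classifier's features, and we measure the loss by the extra evidence that the restricted expert needs.

We find a sharp threshold. Above it, every protocol can be turned into a prediction set system whose error, with a suitable counterfactually monotone expert, is at most a constant factor larger on every instance. The same holds for counterfactual harm if the unaided accuracy on every label is bounded away from zero. The constants do not depend on the number of labels. Below the threshold, there are tasks on which some protocol is almost always right, while every prediction set system, with every counterfactually monotone expert, is almost always wrong.

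For finitely many cue values and percepts, the threshold is given by a convex program. For Gaussian cues, it is four times the evidence, or half the noise. Finally, for Gaussian maximum likelihood experts who are right more than half of the time on every label, any fixed reduction in noise lets prediction sets reach vanishing error whenever some protocol does, with harm within a constant factor.

## 1 Introduction

There are many ways to let a classifier help a human expert. A system can display scores, ask for the expert's confidence, hold a dialogue, or overrule the expert. Systems based on prediction sets do something much simpler: they remove some labels and make the expert choose among the rest [1, 2]. The expert then never has to judge when the classifier deserves trust.

Straitouri, Thejaswi and Gomez Rodriguez [3] showed that this restriction of agency causes *counterfactual harm*, since some experts who would be right on their own are wrong with the system. They also showed how to control this harm from unaided predictions under *counterfactual monotonicity*, the assumption that removing wrong labels never turns a success into a failure. In their experiments, low harm came at a cost in accuracy.

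This leaves open whether the trade-off belongs to the task or to the interface. If it belongs to the task, no other form of decision support would do much better. If it belongs to the interface, the simplicity of prediction sets has a price, and one would like to know how large it is.

In this work, we determine this price in a general model of perception. We give an arbitrary protocol complete access to the classifier's features and to the expert's evidence. We then ask how much *more* evidence an expert needs in order to match that protocol by merely picking their favorite label from a set.

**Our contributions.** Throughout, the expert observes independent noisy cues about the label, and these are conditionally independent of the classifier's features given the label. The classifier, the number of labels and the similarities between labels are arbitrary.

1. We give a condition on the quality of the cues under which prediction sets match any protocol in error, up to a constant factor and on every instance. They also match it in harm, up to a constant factor, if the unaided accuracy on each label is bounded away from zero (Theorem 1). The sets are those of [3] with a different score.
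2. We prove that the condition is sharp, apart from a boundary case, when there are finitely many cue values and either percepts are finite or Kullback–Leibler divergences are symmetric (Theorem 2). When it fails, on some tasks no choice of sets and no expert who is counterfactually monotone for all nested sets achieves accuracy above ε, although a protocol achieves 1 − ε. In the symmetric case, the price is the largest ratio of Kullback–Leibler divergence to Bhattacharyya distance. For Gaussian cues, it is 4.
3. For Gaussian maximum likelihood experts whose accuracy exceeds 1/2 on each label, we show that dividing the noise by $\rho\in(1,2]$ turns a protocol with error ε into a prediction set system with error at most $(2\varepsilon)^{(\rho-1)^2}$ and harm within a constant factor (Theorem 3). With $\rho=1$, the error need not vanish.

**Further related work.** Earlier guarantees for prediction sets compare them with other prediction sets, or with the expert and the classifier alone. Straitouri et al. [1, 2] search for the best conformal predictor. De Toni et al. [4] show that finding the best set for a given expert is NP-hard and that conformal sets can be improved. Donahue et al. [5] give conditions under which a shortlist beats both parties in the Mallows model. Noorani et al. [6] characterize the smallest sets that satisfy harm and complementarity constraints. Hullman et al. [7] contrast sets with calibrated probabilities and note that the value of sets to a decision maker is unclear. Other work studies the gains and limits of combining human and machine judgments directly [8–11]. To our knowledge, none of this work bounds the error and harm of prediction sets by those of an arbitrary protocol.

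Measuring the cost of a simple mechanism by the extra resources it needs is an idea from auction theory [12]. Our upper bound combines expurgation and the Chernoff bound [13] with a Rényi change of measure [14]. Our convex program resembles those of mismatched decoding [15]. It is known that discarding unlikely messages and decoding the rest by maximum likelihood can be suboptimal [16], that a special message can be protected much better than the others [17], and that maximum likelihood is not a universal estimator [18]. Our lower bound differs in that it covers every ranking rule and every choice of sets at once. Theorem 3 is related to the threshold theorem of Tillich and Zémor [19].

## 2 Decision support systems based on prediction sets

A *task* consists of a finite label set $\mathcal Y$, a distribution of features and ground-truth labels $(X,Y)$, and a *template* $t_y\in\mathcal A^D$ for each label. The template lists the values that $D$ cues take when the label is $y$. The classifier sees $X$. The expert sees a *percept* $Z=(Z_1,\dots,Z_D)$ produced by a *channel* $W=(W_a)_{a\in\mathcal A}$:

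$$
Z\mid X=x,\,Y=y\;\sim\;P_y=\bigotimes_{i=1}^D W_{t_y(i)}. \tag{1}
$$

Taking $D=1$ and $\mathcal A=\mathcal Y$ gives a general family of percept distributions. Taking $\mathcal A=\mathbb R$ and $W_a=N(a,\sigma^2)$ gives *Gaussian perception*, with an arbitrary geometry of labels.

We write KL for the Kullback–Leibler divergence, and

$$
D_r(Q\|P)=\tfrac1{r-1}\log\int\Big(\tfrac{dQ}{dP}\Big)^r dP,\qquad B(P,Q)=-\log\int\sqrt{dP\,dQ}
$$

for the Rényi divergence and the Bhattacharyya distance. All three are additive over independent coordinates.

We compare an arbitrary protocol under a channel $W$ with a prediction set system under a channel $W'$, on the same task. The main example is $W'_a=W_a^{\otimes k}$, that is, *$k$ looks* at each cue. Under Gaussian perception, this amounts to noise $\sigma/\sqrt k$, which makes sense for real $k$. We assume that the distributions within each channel are distinct and mutually absolutely continuous, and that, for some $r>1$, all $D_r(W_b\|W_a)$ are finite.

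A prediction set system $\mathcal C$ maps each $x$, possibly at random, to a nonempty set of labels. Given a set $S$, the expert predicts $f(U,Z,S)\in S$, where $U$ is independent of everything else and describes the expert's individual characteristics. On their own, the expert predicts $f(U,Z,\mathcal Y)$.

**Assumption 1 (Counterfactual monotonicity).** *For all $u,z$ and all $y\in S\subseteq S'$, if $f(u,z,S')=y$ then $f(u,z,S)=y$.*

This is the assumption of [2, 3], required of every nested pair of sets rather than of the sets of one system. It is stated for every label because the expert does not see $Y$, and every percept is possible under every label. In choice theory, it is known as property α [20].

For a real function $\psi$, the *ψ-expert* picks the label in $S$ that maximizes $\sum_i\psi(t_y(i),Z_i)$, breaking ties in a fixed order. This expert satisfies Assumption 1 and knows nothing about the classifier. If $w'_a$ is the density of $W'_a$, then $\psi(a,z)=\frac12\log w'_a(z)$ gives the *maximum likelihood expert* under $W'$.

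## 3 Counterfactual harm of decision support protocols

A *protocol* $\Pi$ is any randomized rule that outputs a label from $(X,Z,U)$. This covers advice, deferral, confidence elicitation, any number of rounds of interaction, and Bayes-optimal fusion. Following [3], its error and counterfactual harm on an instance $(x,y)$ are

$$
e_\Pi(x,y)=P(\Pi\ne y\mid x,y),\qquad h_\Pi(x,y)=P\big(f(U,Z,\mathcal Y)=y,\ \Pi\neq y\mid x,y\big).
$$

We write $A_\Pi=1-e_\Pi$ for its accuracy, and $\mathrm{Err}(\Pi)$ and $H(\Pi)$ for the averages of $e_\Pi$ and $h_\Pi$. Note that $h_\Pi\le e_\Pi$.

An expert is *$p$-competent* if, on their own, they predict each label correctly with probability at least $p$. For such an expert,

$$
h_\Pi(x,y)\ge p-A_\Pi(x,y). \tag{2}
$$

A prediction set system is the protocol $f(U,Z,\mathcal C(X))$. We mark its error and harm under $W'$ with primes. Its harm is measured against the restricted expert's own unaided prediction under $W'$. As in [3, Proposition 1], Assumption 1 gives

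$$
h'_{\mathcal C}(x,y)\le \mathbb 1\{y\notin\mathcal C(x)\}. \tag{3}
$$

## 4 Matching any protocol using prediction sets

Given a protocol $\Pi$, we keep the labels that it would have a fair chance of getting right:

$$
\mathcal C_\theta(x)=\{y: A_\Pi(x,y)\ge\theta\}\cup\{y^*(x)\}, \tag{4}
$$

where $y^*(x)$ is a fixed maximizer of $A_\Pi(x,\cdot)$. This is the set-valued predictor of [3] with $\lambda=1-\theta$ and with $A_\Pi(x,y)$ in place of the softmax output. Their conformal procedure for controlling harm therefore applies to it unchanged.

The quantity

$$
E_\psi(a,b)=-\log\int e^{\psi(b,z)-\psi(a,z)}\,W'_a(dz)
$$

measures how rarely the ψ-expert mistakes cue value $a$ for $b$. For the maximum likelihood expert, $E_\psi(a,b)=B(W'_a,W'_b)$. We can now state our first result (all proofs are in Appendix A).

**Theorem 1.** *Suppose that $\psi$ and $r>1$ satisfy*

$$
E_\psi(a,b)\ge D_r(W_b\|W_a)\quad\text{for all }a,b\in\mathcal A. \tag{5}
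$$

*Consider any task, any protocol $\Pi$ under $W$, and any $\theta\in(0,1/2]$. Then the ψ-expert using $\mathcal C_\theta$ under $W'$ satisfies, for every $(x,y)$,*

$$
e'_{\mathcal C_\theta}(x,y)\le\theta^{-r/(r-1)}\,e_\Pi(x,y).
$$

*If, in addition, the protocol's expert is $p$-competent with $p>\theta$, then*

$$
h'_{\mathcal C_\theta}(x,y)\le\frac{h_\Pi(x,y)}{p-\theta}.
$$

With $\theta=p/2$, every pair of error and harm values that some protocol achieves is matched by prediction sets up to the factors $(2/p)^{r/(r-1)}$ and $2/p$. Since the bounds hold on each instance, they also hold within every group of instances.

The extra evidence does not give this result by itself. The error of a protocol can be arbitrarily small while that of the unaided expert under $W'$ stays constant, because the classifier may separate labels with similar templates.

## 5 The evidence threshold under counterfactual monotonicity

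Condition (5) has a simple reading. A protocol that knows $b$ to be unlikely can demand evidence as strong as $b$ typically produces. Its false alarms then decay at the Kullback–Leibler rate. An expert who ranks the labels without knowing which one is unlikely must place the boundary in between. We now show that, in the worst case, no design of the sets makes up for this difference.

Define the *margin*

$$
\Gamma=\sup_\psi\ \min_{a\ne b}\ \big[E_\psi(a,b)-\mathrm{KL}(W_b\|W_a)\big]. \tag{6}
$$

The objective is concave in $\psi$, so computing $\Gamma$ is a convex program.

**Theorem 2.** *Let $2\le|\mathcal A|<\infty$, and suppose that at least one of the following holds:*

- *(F) the channel $W'$ has finitely many outputs;*
- *(S) $\mathrm{KL}(W_a\|W_b)=\mathrm{KL}(W_b\|W_a)$ for all $a,b$.*

*Then:*

*(a) If $\Gamma>0$, condition (5) holds for some $\psi$ and some $r>1$.*

*(b) If $\Gamma<0$, then for every $\varepsilon>0$ there is a task with two properties. Under $W$, some protocol has error and harm at most $\varepsilon$. Under $W'$, every prediction set system, used by any expert who satisfies Assumption 1, has accuracy at most $\varepsilon$.*

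*(c) Under (S), $\Gamma=\min_{a\ne b}\,[B(W'_a,W'_b)-\mathrm{KL}(W_b\|W_a)]$, and the maximum likelihood expert attains the supremum in (6).*

In part (b), the sets and the expert's rule may be designed jointly, with full knowledge of the task. The proof shows that any accuracy above $\varepsilon$ forces the expert's choices, at one and the same percept, to form a cycle. The cycle is found using the density Hales–Jewett theorem.

**Corollary 1.** *Let $W'$ consist of $k$ looks through $W$.*

*(a) If $\mathcal A$ is finite and (S) holds, let*

$$
\kappa=\max_{a\ne b}\frac{\mathrm{KL}(W_b\|W_a)}{B(W_a,W_b)}.
$$

*For $k>\kappa$, Theorem 1 applies to the maximum likelihood expert. For $k<\kappa$, the conclusion of Theorem 2(b) holds.*

*(b) Under Gaussian perception, the same is true with $\kappa=4$.*

*(c) For $k=1$, the conclusion of Theorem 2(b) holds for every channel with at least two cue values.*

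For example, binary cues that are misread with probability $0.1$ have $\kappa\approx3.44$. Four looks are enough on every task, and three can fail completely.

**Remark.** The collapse in Theorem 2(b) is due to counterfactual monotonicity. Suppose that $W'=W$ and that the expert instead uses, for each set, a rule that minimizes the largest error over the labels in that set. Given a protocol with error $\varepsilon\in(0,1)$, use the sets (4) with $\theta=1-\sqrt\varepsilon$. By Markov's inequality, they miss the label with probability at most $\sqrt\varepsilon$. On each set with two or more labels, the protocol supplies a rule whose largest error is at most $\sqrt\varepsilon$. The total error is therefore at most $2\sqrt\varepsilon$, with no extra evidence. Thus, the assumption that makes harm identifiable also limits the accuracy that prediction sets can reach.

## 6 Prediction sets under Gaussian perception

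In the tasks behind Theorem 2(b), the expert is inaccurate on their own. For competent experts under Gaussian perception, much less extra evidence is needed to obtain a small error.

**Theorem 3.** *Let $W$ and $W'$ be Gaussian with noise $\sigma$ and $\sigma/\rho$, where $1<\rho\le2$. Suppose that both experts use maximum likelihood, and that the one under $W$ is $p$-competent with $p>1/2$. Then, for every protocol $\Pi$ under $W$,*

$$
\mathrm{Err}'(\mathcal C_{1/2})\le\big(2\,\mathrm{Err}(\Pi)\big)^{(\rho-1)^2},\qquad H'(\mathcal C_{1/2})\le\frac{H(\Pi)}{p-1/2}.
$$

At $\rho=2$, the error is at most twice that of the protocol. Both ends of the range of $\rho$ are genuine thresholds.

**Proposition 1.** *Consider Gaussian perception as in Theorem 3, and fix $p\in(1/2,1)$.*

*(a) For $1\le\rho<2$, the ratio between the smallest error of a prediction set system under $W'$ and that of a protocol under $W$ is unbounded, even over tasks with two labels and $p$-competent experts.*

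*(b) For $\rho=1$, there are tasks with a $p$-competent maximum likelihood expert on which a protocol has arbitrarily small error and harm, while every prediction set system has error at least $(1-p)/2$.*

For the most accurate protocol, suitable sets can be written in closed form. Let $m_y(x)=P(Y=y\mid X=x)$, assumed positive, and define

$$
\widetilde{\mathcal C}_\lambda(x)=\big\{y:\ \log m_{y'}(x)-\log m_y(x)\le\lambda\|t_y-t_{y'}\|^2\ \text{ for all }y'\big\}. \tag{7}
$$

These sets grow with $\lambda$ and always contain the most probable label. They drop a label when a much more probable one *looks similar to the expert*.

**Proposition 2.** *Under the assumptions of Theorem 3, let $\varepsilon^*$ be the smallest error of any protocol under $W$. For $\lambda=1/(2\sigma^2)$,*

$$
\mathrm{Err}'(\widetilde{\mathcal C}_\lambda)\le(2\varepsilon^*)^{(\rho-1)^2},\qquad H'(\widetilde{\mathcal C}_\lambda)\le2\varepsilon^*.
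$$

Straitouri et al. [3] hypothesized that sets should take the expert's mistakes into account. For the guarantees above, thresholding $m_y(x)$ alone is indeed not enough, whatever the value of $\rho$. Give label 1 probability $1/2$, label 2 probability $2q$, and each of the many remaining labels probability $q$. Let the templates of labels 1 and 2 almost coincide, and let all other distances be very large. The best protocol has error at most about $2q$. A set of top-ranked labels either is $\{1\}$, with error $1/2$, or contains labels 1 and 2, with error at least about $1/4$.

## 7 Discussion and limitations

**Assumptions.** The model (1) makes the percept conditionally independent of the features. Any context seen by both parties can be conditioned on, but we do not cover shared noise, or protocols that change what the expert perceives. Our positive results concern experts who follow a specific scoring rule, which may differ from maximum likelihood when (S) fails. Our negative result uses counterfactual monotonicity for all nested sets, which is more than [3] needs for a single system.

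**Methodology.** The positive results compare experts with different amounts of evidence. Corollary 1(c) and Proposition 1(b) show that this cannot be avoided. Theorem 2 leaves the boundary $\Gamma=0$ open. Its tasks have very many labels, so it rules out guarantees that are independent of the number of labels and says little about any fixed small number. We do not claim that the exponent in Theorem 3 is optimal for $\rho<2$.

**Evaluation.** Our results are theoretical. Computing the sets (4) or (7) requires a model of the expert's perception, although calibrating their harm as in [3] does not. It would be valuable to fit templates to human confusions and to test the sets (7) in a human subject study.

## 8 Conclusions

We have compared prediction sets with all other protocols for combining an expert and a classifier, for experts whose cues are conditionally independent of the classifier's features. With equal evidence, the trade-off between accuracy and counterfactual harm can be entirely due to the interface. Beyond an explicit amount of extra evidence, and for competent experts, no protocol improves on prediction sets by more than constant factors in error and harm. Under Gaussian perception, that threshold is a halving of the noise.

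## Appendix A. Proofs

### A.1 Proof of Theorem 1

Fix $x$ and write $S=\mathcal C_\theta(x)$. Let $\pi_{y'}(z)$ be the probability that $\Pi$ outputs $y'$ given $(x,z)$, so that $A_\Pi(x,y')=\int\pi_{y'}\,dP_{y'}$. Put $s=r/(r-1)$.

*Labels outside the set.* If $y\notin S$, then $A_\Pi(x,y)<\theta$. Hence $e_\Pi(x,y)>1/2\ge\theta^s$, which gives the error bound. By (2), $h_\Pi(x,y)\ge p-\theta$, which gives the harm bound.

*Labels inside the set.* If $y\in S$, the harm is zero by (3). If $S=\{y\}$, the error is zero too. Otherwise, every $y'\in S$ has $A_\Pi(x,y')\ge\theta$. By Hölder's inequality and $\pi_{y'}^s\le\pi_{y'}$,

$$
\theta\le\int\pi_{y'}\frac{dP_{y'}}{dP_y}\,dP_y\le\Big(e^{D_r(P_{y'}\|P_y)}\int\pi_{y'}\,dP_y\Big)^{1/s}. \tag{8}
$$

By Markov's inequality and the independence of the cues, the probability under $W'$ that $y'$ scores at least as high as the true label $y$ is at most

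$$
\prod_i e^{-E_\psi(t_y(i),\,t_{y'}(i))}\le e^{-D_r(P_{y'}\|P_y)}\le\theta^{-s}\int\pi_{y'}\,dP_y.
$$

The two inequalities use (5) and (8). Summing over $y'\in S\setminus\{y\}$ bounds the error by $\theta^{-s}e_\Pi(x,y)$. ∎

### A.2 Confusion cycles

A *confusion cycle* of length $m\ge2$ is a random vector $(A_0,\dots,A_{m-1},\zeta)$, where the $A_j$ are cue values from a finite set and $\zeta$ is an output of $W'$. With indices taken modulo $m$, we require that $A_j\neq A_{j+1}$ and that $(A_j,A_{j+1},\zeta)$ has the same law $\nu$ for every $j$. Let $\mu$ be the law of $(A_0,A_1)$, let $\nu_0(a,b,dz)=\mu(a,b)W'_a(dz)$, and put

$$
R'=\mathrm{KL}(\nu\|\nu_0),\qquad R=\sum_{a,b}\mu(a,b)\,\mathrm{KL}(W_b\|W_a).
$$

**Lemma 1.** *If some confusion cycle has $R'<R$, the conclusion of Theorem 2(b) holds.*

The proof uses two facts. The first is the density Hales–Jewett theorem [21]: for every finite alphabet $\Omega$ and every $\delta>0$, there is a $J$ such that every subset of $\Omega^J$ of density at least $\delta$ contains a *combinatorial line*. A line is a family of words $(s(o))_{o\in\Omega}$ such that $s(o)$ equals $o$ on a nonempty set $I$ of coordinates, while the other coordinates do not depend on $o$.

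The second fact is a standard second moment bound.

**Lemma 2.** *Let $Q\ll Q_0$ have density $g$. Draw $N$ independent samples from $Q_0$, and replace a uniformly chosen one by a sample from $Q$. For every $M>0$, the resulting law is within total variation distance $\frac12\sqrt{M/N}+Q(g>M)$ of $Q_0^{\otimes N}$.*

*Proof.* The distance is $\frac12\mathbb E\,|\frac1N\sum_i g_i-1|$, where the $g_i$ are independent copies of $g$ under $Q_0$. Split $g$ into $g\mathbb 1\{g\le M\}$ and $g\mathbb 1\{g>M\}$, and center both parts. The first has variance at most $M$, and so contributes at most $\frac12\sqrt{M/N}$. The second has mean $Q(g>M)$, and so contributes at most $Q(g>M)$. ∎

*Proof of Lemma 1.* Fix $R'<R_1<R_2<R_3<R$. Let $J$ be given by the density Hales–Jewett theorem for $\Omega=\mathbb Z_m\times\{0,1\}$ and $\delta=\varepsilon/2$. Let $n$ be large, and put $N=\lceil e^{nR_2}\rceil$. For a word $w$ of cue values, $W_w$ and $W'_w$ denote the corresponding product distributions.

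**The task.** There are $J$ groups, each with $N$ blocks of $n$ cues. The labels are all strings of $nNJ$ values from the finite set used by the cycle, and each label is its own template.

The features $X$ list, independently for each block, a pair of words $(w,w')\sim\mu^{\otimes n}$. To generate $Y$, draw independently for each group $l$ a fair bit $\omega_l$ and a uniform block index $i_l$. The label equals $w$ in every block, except that it equals $w'$ in block $i_l$ of each group with $\omega_l=1$.

**An accurate protocol.** In each block, output $w'$ if the likelihood ratio $dW_{w'}/dW_w$ of the percept exceeds $e^{nR_3}$, and output $w$ otherwise.

In a block where the label is $w$, this errs with probability at most $e^{-nR_3}$, by Markov's inequality. In a block where the label is $w'$, the log likelihood ratio is a sum of $n$ independent, identically distributed terms with mean $R>R_3$. The protocol thus errs there with some probability $\delta_n\to0$. Its total error is at most $J(Ne^{-nR_3}+\delta_n)\to0$, and its harm is no larger.

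**A coupling.** Suppose that a system $\mathcal C$ and an expert satisfying Assumption 1 have accuracy above $\varepsilon$ under $W'$. By averaging, we can fix $U$ and the system's randomness so that this remains true. We write the expert's prediction as $f(z,S)$.

Draw the following objects, collectively denoted $\xi$, independently except as indicated:

- for each block, a triple $(w,w',z)\sim\nu_0^{\otimes n}$;
- for each group $l$, a uniform block index $i_l$;
- for each group $l$, words $(c_{l,0},\dots,c_{l,m-1},\zeta_l)$ made of $n$ independent copies of the confusion cycle;
- for each $l$ and $j$, given these words, a percept $z_{l,j}\sim W'_{c_{l,j+1}}$.

For each $s=((j_l,\omega_l))_{l\le J}\in\Omega^J$, we define features $x(s)$, a label $y(s)$ and a percept $z(s)$. In each block of group $l$ other than $i_l$, they are $(w,w')$, $w$ and $z$. In block $i_l$, they are given by the following table.

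| Letter of $s$ at $l$ | Features | Label | Percept |
|---|---|---|---|
| $(j,0)$ | $(c_{l,j},c_{l,j+1})$ | $c_{l,j}$ | $\zeta_l$ |
| $(j,1)$ | $(c_{l,j},c_{l,j+1})$ | $c_{l,j+1}$ | $z_{l,j}$ |

Fix $s$. We compare the law of $(x(s),y(s),z(s))$ with the true law of $(X,Y,Z)$ under $W'$, given $(\omega_l)_{l\le J}$. Under both laws, the groups are independent.

In a group with $\omega_l=1$, the two laws coincide. In a group with $\omega_l=0$, the label is the same function of the features under both laws. The true law of features and percept consists of $N$ samples from $\nu_0^{\otimes n}$. In the coupling, a uniformly chosen one is replaced by a sample from $\nu^{\otimes n}$. Apply Lemma 2 with $M=e^{nR_1}$. Since $R'<R_1<R_2$, the law of large numbers shows that the two laws of the group are within some distance $\tau_n\to0$.

Choose $n$ so large that the protocol's error is at most $\varepsilon$ and $J\tau_n\le\varepsilon/2$. This choice does not depend on the system or the expert. Define

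$$
G_\xi=\{s\in\Omega^J:\ f(z(s),\mathcal C(x(s)))=y(s)\}.
$$

A uniform $s$ has independent fair bits $\omega_l$, so the expected density of $G_\xi$ exceeds $\varepsilon-J\tau_n\ge\varepsilon/2$. Fix a realization $\xi$ for which the density is at least $\varepsilon/2$ and $c_{l,j}\neq c_{l,j+1}$ for all $l,j$. Then $G_\xi$ contains a combinatorial line $(s(j,\omega))_{(j,\omega)\in\Omega}$.

**A cycle of choices.** Put $x_j=x(s(j,0))$ and $y_j=y(s(j,0))$. From the table:

- the percept $z(s(j,0))$ does not depend on $j$, and we call it $z^*$;
- $x(s(j,1))=x_j$ and $y(s(j,1))=y_{j+1}$;
- $y_j\ne y_{j+1}$, because the line has at least one varying coordinate.

Since $s(j,0)\in G_\xi$, we have $f(z^*,\mathcal C(x_j))=y_j$. Since $s(j,1)\in G_\xi$, and the expert always chooses within the set, we have $y_{j+1}\in\mathcal C(x_j)$. Assumption 1 now gives

$$
f(z^*,\{y_j,y_{j+1}\})=y_j\quad\text{for all }j\in\mathbb Z_m.
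$$

However, $f(z^*,\{y_0,\dots,y_{m-1}\})=y_{j+1}$ for some $j$. For this $j$, Assumption 1 gives $f(z^*,\{y_j,y_{j+1}\})=y_{j+1}$, a contradiction. ∎

**Lemma 3.** *For any $a\neq b$, there is a confusion cycle with $R'=B(W'_a,W'_b)$ and $R=\frac12[\mathrm{KL}(W_a\|W_b)+\mathrm{KL}(W_b\|W_a)]$.*

*Proof.* Take $m=2$, and let $(A_0,A_1)$ be $(a,b)$ or $(b,a)$ with equal probability. Independently, draw $\zeta$ from the law $Q$ with density $q=e^{B}\sqrt{w'_aw'_b}$, where $B=B(W'_a,W'_b)$. Then $R'=\frac12[\mathrm{KL}(Q\|W'_a)+\mathrm{KL}(Q\|W'_b)]$. This equals $B$, because $\log(q/w'_a)+\log(q/w'_b)=2B$ pointwise. ∎

### A.3 Proof of Theorem 2

*Part (a).* Choose $\psi$ such that $E_\psi(a,b)>\mathrm{KL}(W_b\|W_a)$ for all $a\ne b$. A Rényi divergence that is finite for some order above 1 converges to KL as $r\downarrow1$ [22]. There are finitely many pairs, so (5) holds for $r$ close to 1. For $a=b$, both sides of (5) are zero.

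*Part (c).* By the Cauchy–Schwarz inequality,

$$
e^{-E_\psi(a,b)}\,e^{-E_\psi(b,a)}\ge\Big(\int\sqrt{w'_aw'_b}\Big)^2.
$$

Hence $\min\{E_\psi(a,b),E_\psi(b,a)\}\le B(W'_a,W'_b)$. Under (S), this bounds $\Gamma$ by the stated minimum. The maximum likelihood expert has $E_\psi(a,b)=B(W'_a,W'_b)$ for all pairs, and so attains it.

*Part (b) under (S).* By part (c), some pair has $B(W'_a,W'_b)<\mathrm{KL}(W_b\|W_a)$. Apply Lemmas 3 and 1.

*Part (b) under (F).* After deleting outputs of probability zero, all $W'_a(z)$ are positive. The functions

$$
F_{ab}(\psi)=\mathrm{KL}(W_b\|W_a)-E_\psi(a,b)
$$

are smooth and convex, and $\inf_\psi\max_{a\ne b}F_{ab}=-\Gamma$. They do not change if we add a function of $z$ alone to $\psi$, so we may normalize $\psi(a_0,\cdot)=0$ for some $a_0$. Since $F_{ab}(\psi)\ge\psi(b,z)-\psi(a,z)+\log W'_a(z)$ for all $a,b,z$, the normalized sublevel sets of the maximum are bounded. A global minimizer $\psi$ therefore exists.

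At this minimizer, zero lies in the convex hull of the gradients of the active functions. That is, there is a distribution $\mu$ on pairs $a\neq b$ with $F_{ab}(\psi)=-\Gamma$ such that $\sum\mu(a,b)\nabla F_{ab}(\psi)=0$. Define

$$
Q_{ab}(z)=W'_a(z)\,e^{\psi(b,z)-\psi(a,z)+E_\psi(a,b)},\qquad\nu(a,b,z)=\mu(a,b)\,Q_{ab}(z).
$$

Each $Q_{ab}$ is a probability distribution, and the derivative of $F_{ab}$ with respect to $\psi(c,z)$ is $Q_{ab}(z)(\mathbb 1\{c=b\}-\mathbb 1\{c=a\})$. The optimality condition thus reads

$$
\sum_a\nu(a,c,z)=\sum_b\nu(c,b,z)\quad\text{for all }c,z. \tag{9}
$$

So, for each $z$, $\nu(\cdot,\cdot,z)$ is a nonnegative circulation on $\mathcal A$ without loops. It decomposes into simple directed cycles $K$ with weights $q_{K,z}\ge0$. Draw $(K,\zeta)$ with probability $|K|\,q_{K,\zeta}$, start at a uniform vertex of $K$, and follow $K$ to obtain $A_0,\dots,A_{m-1}$, where $m=|\mathcal A|!$. Every $|K|$ divides $m$, so this is a confusion cycle with law $\nu$. Finally,

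$$
R'=\sum_{a,b,z}\nu(a,b,z)\big[\psi(b,z)-\psi(a,z)\big]+\sum_{a,b}\mu(a,b)E_\psi(a,b)=0+(R+\Gamma)<R,
$$

where the first sum vanishes by (9). Lemma 1 completes the proof. ∎

### A.4 Proof of Corollary 1

With $k$ looks, $B(W'_a,W'_b)=kB(W_a,W_b)$. Part (a) follows from Theorem 2.

Under Gaussian perception,

$$
B(W'_a,W'_b)=\frac{k(a-b)^2}{8\sigma^2},\qquad D_r(W_b\|W_a)=\frac{r(a-b)^2}{2\sigma^2},
$$

and KL is the case $r=1$. For $k>4$, condition (5) holds with $r=k/4$. For $k<4$, apply Lemmas 3 and 1 to any two cue values. This proves part (b).

For part (c), Jensen's inequality gives $\mathrm{KL}(W_a\|W_b)\ge2B(W_a,W_b)>0$, in both orders. Lemmas 3 and 1 apply again. ∎

### A.5 Proofs of Theorem 3 and Proposition 2

Let $\gamma$ be the standard Gaussian measure on $\mathbb R^D$ and $\Phi$ the standard normal distribution function. Since $p>1/2$, the templates are distinct. Fix a set $S$ with $|S|\ge2$ and a label $y\in S$. Put $\Delta_{y'}=(t_{y'}-t_y)/\sigma$ and

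$$
V=\{v:\ \langle v,\Delta_{y'}\rangle\le\|\Delta_{y'}\|^2/2\ \text{ for all }y'\in S\setminus\{y\}\}.
$$

When the label is $y$, the maximum likelihood expert with noise $\sigma/\rho$ succeeds on $S$ with probability $\gamma(\rho V)$. Competence gives $\gamma(V)\ge1/2$.

**Lemma 4.** *If $\gamma(2V)\ge1-e$, then $1-\gamma(\rho V)\le(2e)^{(\rho-1)^2}$.*

*Proof.* The claim is trivial for $e\ge1/2$, and $e>0$ because $2V$ lies in a halfspace. So write $e=\Phi(-t)$ with $t>0$, and put $c=\rho-1$.

Ehrhard's inequality [23] states that nonempty convex sets $K,K'$ and $c\in[0,1]$ satisfy

$$
\Phi^{-1}\big(\gamma((1-c)K+cK')\big)\ge(1-c)\,\Phi^{-1}(\gamma(K))+c\,\Phi^{-1}(\gamma(K')).
$$

Since $V$ is convex, $(1-c)V+c(2V)=\rho V$. Hence $1-\gamma(\rho V)\le\Phi(-ct)$.

By Craig's formula [24], $2\Phi(-t)=\mathbb E\,e^{-t^2/(2\sin^2\phi)}$ for $t\ge0$, with $\phi$ uniform on $(0,\pi/2)$. Jensen's inequality then gives $2\Phi(-ct)\le(2\Phi(-t))^{c^2}$. ∎

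*Proof of Theorem 3.* Fix $x$ and let $S=\mathcal C_{1/2}(x)$. The harm bound follows from (2) and (3), as in Theorem 1. For the error, we show that

$$
e'_{\mathcal C_{1/2}}(x,y)\le(2e_\Pi(x,y))^{(\rho-1)^2} \tag{10}
$$

for every $y$. Averaging and Jensen's inequality then give the theorem.

If $y\notin S$, the right side of (10) exceeds 1. If $S=\{y\}$, the left side is 0. Otherwise, each $y'\in S\setminus\{y\}$ has $\int\pi_{y'}\,dP_{y'}\ge1/2$. The Neyman–Pearson lemma then gives $\int\pi_{y'}\,dP_y\ge\Phi(-\|\Delta_{y'}\|)$. By the union bound,

$$
1-\gamma(2V)\le\sum_{y'\in S\setminus\{y\}}\Phi(-\|\Delta_{y'}\|)\le e_\Pi(x,y),
$$

and Lemma 4 gives (10). ∎

*Proof of Proposition 2.* Fix $x$ and let $S=\widetilde{\mathcal C}_\lambda(x)$. The most accurate protocol $\Pi$ outputs a label of highest posterior probability. Writing $Z=t_y+\sigma v$, it outputs $y$ only if

$$
\langle v,\Delta_{y'}\rangle\le\|\Delta_{y'}\|^2/2+\log(m_y/m_{y'})\quad\text{for all }y'\ne y. \tag{11}
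$$

If $y\notin S$, the right side of (11) is negative for some $y'$, so $e_\Pi(x,y)\ge1/2$. Hence $P(Y\notin\widetilde{\mathcal C}_\lambda(X))\le2\varepsilon^*$, and (3) gives the harm bound.

If $y,y'\in S$, then (7) applied to $y'$ gives $\log(m_y/m_{y'})\le\|\Delta_{y'}\|^2/2$. So (11) implies $v\in2V$, and $\gamma(2V)\ge1-e_\Pi(x,y)$. The error bound follows from Lemma 4, as in the proof of Theorem 3. ∎

### A.6 Proof of Proposition 1

We take $\sigma=1$.

*Part (a).* Take two equally likely labels with templates $0$ and $d$. Let $X$ equal $Y$ with probability $1-q$ and the other label otherwise, where $q=\Phi(-\rho d/2)$. The unaided accuracy $\Phi(d/2)$ exceeds $p$ for large $d$.

It suffices to consider deterministic systems. If one of the two sets is a singleton, the error is at least $q/2$. If both sets are $\mathcal Y$, the prediction does not depend on $X$, so the error is at least $q$.

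Now fix $c\in(\rho/2,1)$. Consider the protocol that outputs $X$ unless the percept has moved more than $cd$ from $t_X$ towards the other template, in which case it outputs the other label. Its error is at most $\Phi(-cd)+q\,\Phi(-(1-c)d)$, which is $o(q)$ as $d\to\infty$.

*Part (b).* Let $X$ be constant. Label 0 has probability $1/2$ and template $0\in\mathbb R^N$. Each label $j\in\{1,\dots,N\}$ has probability $1/(2N)$, and its template is $d$ times the $j$-th basis vector. Choose $d$ so that $\Phi(d/2)^N=p$. Then $N\Phi(-d/2)\le\log(1/p)$, and $d\to\infty$ as $N\to\infty$. Hence $N\Phi(-cd)\to0$ for every $c>1/2$.

The unaided accuracy is $p$ on label 0. On every other label, it is at least $1-\Phi(-d/2)-N\Phi(-d/\sqrt2)\to1$. So the expert is $p$-competent for large $N$.

Consider the protocol that outputs $j$ if $Z_j$ is the only coordinate above $3d/4$, and outputs 0 if there is no such $j$. Its error, and hence its harm, is at most $N\Phi(-3d/4)+\Phi(-d/4)\to0$.

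A prediction set without label 0 has error at least $1/2$. A set with label 0 and a fraction $\beta$ of the other labels has error at least

$$
\tfrac12(1-p^\beta)+\tfrac12(1-\beta)\ge\tfrac12\big[\beta(1-p)+1-\beta\big]\ge\tfrac12(1-p),
$$

where the first inequality uses the convexity of $\beta\mapsto p^\beta$. ∎
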